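# On the Leading Constant of Bandits with Group Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathbf m$-MAB problem of Chen, He and Zhang, the arms form $K$ groups of sizes $m_1,\dots,m_K$, and a pull reveals the losses of a whole group. They found the order of the minimax regret by matching an algorithm for adversarial losses with a lower bound for i.i.d. losses. We ask whether i.i.d. losses are really the worst case, as they asymptotically are for a single large group.

They are not. Let $S=\sum_k\ln m_k$. When the groups are many and large, we prove that the minimax regret for i.i.d. losses is $(1+o(1))\sqrt{TS/3}$. An oblivious adversary forces $(1-o(1))\sqrt{3TS/8}$, and the value against an adaptive adversary is $(1+o(1))\sqrt{TS/2}$. The i.i.d. constant is attained by a greedy rule that discards groups at random times, without looking at their losses. We also determine the leading constant for best arm identification.

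## 1 Introduction

Consider a player who pulls one of $N$ arms in each of $T$ rounds and wants to lose little more than the best fixed arm. If all losses are observed, the minimax regret is asymptotic to $\sqrt{T\ln N/2}$, and i.i.d. losses already force this value [CFH+97]. If only the pulled arm is observed, the regret is $\Theta(\sqrt{NT})$ for both i.i.d. and adversarial losses [AB09]. The bounds there are not sharp enough to compare the two.

Chen, He and Zhang [CHZ23] interpolate between these problems. For $\mathbf m=(m_1,\dots,m_K)$, the game $\mathbf m$-MAB has $K$ groups of arms, and the player sees every loss in the group it pulls. They prove that the minimax regret is $\Theta\big(\sqrt{T\sum_k\log(m_k+1)}\big)$. Their algorithm handles arbitrary losses, while their hard instances are i.i.d.

We ask whether this agreement extends to the leading constant. Large groups make the question tractable. A good arm hidden among many stays invisible until a sharp threshold of observations is reached, so the game becomes a search problem that can be solved exactly.

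### 1.1 Main Results

Put $L_k=\ln m_k$ and $S=\sum_kL_k$. We write $R^*_{\rm iid}\le R^*_{\rm obl}\le R^*_{\rm ada}$ for the minimax regret against i.i.d., oblivious and adaptive losses. As in the experts problem, we first let $T\to\infty$ and then let $\mathbf m$ grow. We use two conditions:

- **(A)** $S/K\to\infty$: the groups are large on average.
- **(B)** $\max_kL_k/S\to0$: no group dominates.

For $K$ groups of size $m$, these say that $m\to\infty$ and $K\to\infty$, at any relative speed.

**Theorem 1.** Under (A) and (B), $R^*_{\rm iid}=(1+o(1))\sqrt{TS/3}$.

The upper bound covers every distribution on $[0,1]^N$, with arbitrary dependence between arms.

**Theorem 2.** Under (A), $R^*_{\rm obl}\ge(1-o(1))\sqrt{3TS/8}$. Consequently there are $K_0,m_0$ such that, for $K\ge K_0$ groups of size $m\ge m_0$ and all large $T$,
$$R^*_{\rm obl}\ge1.06\,R^*_{\rm iid}.$$

The gap does not come from the choice of comparator. For i.i.d. losses, comparing with the best arm in hindsight adds at most $\sqrt{T\ln N/2}$. This is $o(\sqrt{TS})$ under (A) and (B).

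**Theorem 3.** For all $\mathbf m$ and $T$, $R^*_{\rm ada}\le\sqrt{TS/2}+\sqrt{8KT}$. Under (A), $R^*_{\rm ada}=(1+o(1))\sqrt{TS/2}$.

The same tools settle the pure exploration problem $\mathbf m$-BAI.

**Theorem 4.** Fix $\delta\in(0,1)$. Under (A), with $\varepsilon\to0$ first, the smallest worst-case expected number of pulls of an $(\varepsilon,\delta)$-PAC algorithm is $(1+o(1))(1-\delta)S/(2\varepsilon^2)$.

Table 1 summarizes the regret bounds. We do not determine the oblivious constant, nor whether it is smaller than the adaptive one.

*Table 1. Minimax regret divided by $\sqrt{TS}$, under (A) and (B). Here $c>0$ is an unspecified constant.*

| Losses | Previous result [CHZ23] | This work |
|---|---|---|
| i.i.d. | in $[c,\,3/2]$ | $\sqrt{1/3}\approx0.577$ |
| oblivious | in $[c,\,3/2]$ | in $[\sqrt{3/8},\sqrt{1/2}]\approx[0.612,\,0.707]$ |
| adaptive | at least $c$ | $\sqrt{1/2}\approx0.707$ |

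### 1.2 Overview of Technique

#### 1.2.1 Upper bounds

In a large group, the best empirical gain is already an optimistic estimate, so a nearly greedy rule explores by itself. This rule has regret about $\sqrt{TS/2}$ at one critical gap and less at other gaps. Discarding groups speeds up the search among the survivors, at the risk of losing the best arm. We choose the discarding rate to equalize the regret over a whole range of gaps.

The main difficulty is to handle arbitrary instances. We show that a single convex function describes both the empirical leader of a group and the cost of following it. The two resulting inequalities can be summed over the surviving groups. They bound the regret in terms of the survival probabilities alone.

#### 1.2.2 Lower bounds

An arm with advantage $\varepsilon$ in group $k$ cannot be detected before about $L_k/(2\varepsilon^2)$ pulls of that group. We prove this even when the advantage changes with the history. The three regret bounds then come from three choices of advantage: a random constant, a random multiple of $(1-t/T)^{-1/3}$, and a function of the player's sampling probabilities.

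### 1.3 Organization of the Paper

Section 2 gives the definitions. Section 3 proves the upper bounds. Section 4 proves the detection threshold and applies it to $\mathbf m$-BAI, and Section 5 applies it to regret. Appendix A proves the lemma about a single group.

### 1.4 Related Works

For feedback graphs, [ACDK15, EECB23, CHZ23] give regret bounds up to constant or logarithmic factors. Leading constants for the symmetric two-armed Bernoulli bandit were computed in [Bat83, KK22]. There both arms give the same information, so no exploration is needed. We know of no earlier sharp constant for $\mathbf m$-MAB with many groups.

Greedy play and subsampling have been studied for many-armed bandits [BHJK20, ZN20]. In those works arms can be discarded because good arms are plentiful. Here the best arm may be unique, and its group receives a finite deadline with probability close to $1-1/\sqrt3$.

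We use several known devices: the Gaussian smoothing of a maximum [ALST14], Lindeberg's method with a soft maximum [Cha05], truncated second moments for sparse detection [IS03], and the mix loss [Vov90].

#### 1.4.1 Comparison with [CHZ23]

Algorithm 2 is a variant of the two-stage algorithm of [CHZ23], whose group update is a linearized mix loss. Our lower bounds follow their comparison of fair coins with a mixture of planted instances, which we sharpen to the exact threshold. The main new ingredients are Algorithm 1, its analysis, and the priors of Section 5. By Theorem 2, an algorithm cannot have the guarantee of Theorem 1 on all loss sequences, so an argument specific to i.i.d. losses is necessary.

## 2 Preliminaries

### 2.1 Mathematical Notations

The statement $R^*=(c+o(1))\sqrt{TS}$ concerns a sequence of vectors $\mathbf m$. It means that the lower and upper limits of $R^*/\sqrt{TS}$ as $T\to\infty$ both tend to $c$ along the sequence. In proofs, $T$ is therefore large in terms of $\mathbf m$ and all fixed parameters. Every $o(1)$ is uniform over instances.

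We use the following form of Hoeffding's inequality, which follows from Ville's maximal inequality (see [LS20]). If $Z(q)$ is the sum of $q$ i.i.d. variables in $[0,1]$ with mean $\mu$, then for $B,x>0$,
$$\Pr[\exists q:\ Z(q)+B\le q(\mu-x)]\le e^{-8Bx}.\tag{1}$$

### 2.2 $\mathbf m$-MAB and $\mathbf m$-BAI

Arm $(k,j)$ is the $j$-th arm of group $k$. In round $t=1,\dots,T$ the player pulls $A_t=(k_t,j_t)$ and observes the coordinates of $\ell^{(t)}\in[0,1]^N$ in group $k_t$. The regret is
$$\max_a\ \mathbb E\sum_t\big(\ell^{(t)}(A_t)-\ell^{(t)}(a)\big).$$
Losses are *i.i.d.* if the vectors $\ell^{(t)}$ are independent with a common law. They are *oblivious* if they are fixed in advance. They are *adaptive* if $\ell^{(t)}$ may depend on earlier rounds, but not on $A_t$. In the adaptive case this quantity is often called pseudo-regret.

In $\mathbf m$-BAI the losses are i.i.d., and the player stops and names an arm. It is $(\varepsilon,\delta)$-PAC if, on every instance, the named arm has mean loss less than the optimum plus $\varepsilon$ with probability at least $1-\delta$.

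## 3 The Upper Bounds

In Sections 3.1 and 3.2 we assume (A) and (B) and work with gains $1-\ell$. Let $\mu_k^+$ be the largest mean gain in group $k$, and let $\mu^*=\mu^+_{k^*}$ be the largest overall.

### 3.1 The Algorithm

The fixed parameters are:

- a number $\gamma\in(0,1)$ and a rational $t_0\in(0,1)$;
- a nonincreasing Lipschitz function $p:[0,1]\to[\frac12,1]$ with $p=1$ on $[0,t_0]$;
- a large integer $I$.

Put $\Delta=(1-t_0)/I$, $t_i=t_0+i\Delta$ and $H=t_0^{-1/2}+1$. After increasing $T$ by a bounded amount, we may assume that every $t_iT$ is an integer. Define
$$\lambda=\sqrt{S/K},\qquad \bar L_k=L_k+\lambda,\qquad \bar S=\sum_k\bar L_k,\qquad w_k=\bar L_k/\bar S,$$
$$\sigma=\sqrt{\bar S/(2T)},\qquad\theta=\lambda^{-1/12},\qquad C_k=\lceil w_kT/\gamma^2\rceil,\qquad B_k=\theta w_k\sigma T.$$
By (A) and (B), we have $\lambda\to\infty$, $\bar S=(1+o(1))S$ and $\max_kw_k=o(1)$. Note that $\sqrt{\bar L_k/2}=\sigma\sqrt{w_kT}$.

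**Pulling a group.** Let $G_k(n)$ be the largest total gain of an arm of group $k$ during the first $n$ pulls of that group. An arm attaining it is the *leader*. The first $C_k$ pulls of the group are *exploring pulls* and play the current leader. Later pulls are *trial pulls* and play the *champion*, which is the leader after $C_k$ pulls. Let $Z_k(q)$ be the total gain of the first $q$ trial pulls.

**Indices.** For $0\le n<C_k$ and $q\ge0$, put
$$V_k(n)=\frac{G_k(n)+B_k}{n},\qquad V_k(C_k+q)=\frac{Z_k(q)+B_k}{q}+4\gamma\sigma,$$
where division by zero gives $+\infty$. The *index* of the group after $n$ pulls is $U_k(n)=\min_{n'\le n}V_k(n')$.

**Deadlines.** The *clock* is the total number of exploring pulls so far, divided by $T$. Epoch $0$ covers the clock values $[0,t_0)$, and epoch $i\ge1$ covers $[t_{i-1},t_i)$. Each group gets an independent deadline $D_k\in\{t_0,\dots,t_{I-1},\infty\}$ with $\Pr[D_k>t_i]=p(t_i)$ for $i<I$.

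> **Algorithm 1 (greedy with random deadlines).** In each round:
> 1. Discard every group whose deadline is at most the clock. The other groups are *alive*.
> 2. (Safeguard.) Let $u_0$ be the largest index at the end of epoch $0$. If that epoch is over and no alive group has index at least $u_0-H\sigma$, leave the loop and run Algorithm 2 for the remaining rounds.
> 3. Pull the alive group with the largest index, breaking ties towards smaller $k$.

### 3.2 Analysis

Define
$$x(t)=\int_0^t\frac{du}{p(u)},\qquad s(t)=x(t)^{-1/2},\qquad\kappa(p)=\max_{t_0\le t\le1}s(t)\big(1-(1-t)p(t)\big).$$
Below, constants in $O(\cdot)$ may depend on $\gamma,t_0,p$, but not on $I$.

**Theorem 5.** For $I$ large enough, the regret of Algorithm 1 on every i.i.d. instance is at most
$$\big(\kappa(p)+5\gamma+O(\Delta)+o(1)\big)\sqrt{TS/2}.$$

We draw in advance an independent i.i.d. sequence of gain vectors for each group, and reveal its $n$-th term at the $n$-th pull of that group. Only one group is observed per round, so this does not change the law of the game.

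#### 3.2.1 One group

The following lemma is proved in Appendix A.

**Lemma 6.** Consider i.i.d. gain vectors in $[0,1]^m$ with means $\mu_i$ and largest mean $\mu^+$. Let $\bar L\ge\max\{1,\ln m\}$. Let $a_n$ be the leader after $n$ samples and $G(n)$ its total gain. There are deterministic functions $f,\rho$ with the following properties, for $0<n\le n'$.

(a) $\mu^+\le f(n)\le\mu^++\sqrt{\bar L/(2n)}$ and $0\le f(n)-f(n')\le\sqrt{\bar L/2}\,(n^{-1/2}-n'^{-1/2})$.

(b) $\rho(n)\ge nf(n)-\sqrt{\bar Ln/2}$ and $\rho(n')-\rho(n)\ge(\sqrt n+\sqrt{n'})\big(\sqrt{n'}f(n')-\sqrt nf(n)\big)$.

(c) For every integer $C\ge C_0(m,\bar L)$ there is a random variable $E$ with $\mathbb EE=O(\bar L^{1/3}\sqrt C)$ such that, for all integers $1\le n\le C$,
$$|G(n)-nf(n)|\le E,\qquad\sum_{l=0}^{n-1}\mu_{a_l}\ge\rho(n)-E.$$

Apply the lemma to group $k$ with $\bar L_k$ and $C_k$, obtaining $f_k,\rho_k,E_k$. We normalize as follows.

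- The *count* $y_k$ of a group is its number of exploring pulls divided by $T$.
- The *level* is $h=(u-\mu^*)/\sigma$, where $u$ is the largest index of an alive group. It never increases.
- The *cost* of a pull is $(\mu^*-g)/(\sigma T)$. For an exploring pull, $g$ is the mean gain of the arm played. For a trial pull, $g$ is the realized gain.

The regret of the loop is $\sigma T$ times its expected total cost. Put
$$\phi_k(y)=\frac{f_k(yT)-\mu^*}{\sigma},\qquad c_k(y)=\frac{yT\mu^*-\rho_k(yT)}{\sigma T},\qquad e_k=\frac{E_k}{\sigma T}.$$
We call $c_k(y_k)$ the *ideal cost* of the group. By Lemma 6, its exploring pulls cost at most $c_k(y_k)+e_k$, and $\mathbb Ee_k=O(\theta^2w_k)$. Moreover, for $0<y\le y'$,
$$\phi_k(y)\le\sqrt{w_k/y},\qquad\phi_k(y)-\phi_k(y')\le\sqrt{w_k}\,(y^{-1/2}-y'^{-1/2}),\tag2$$
$$c_k(y)\le\sqrt{w_ky}-y\phi_k(y),\qquad c_k(y')-c_k(y)\le(\sqrt y+\sqrt{y'})\big(\sqrt y\,\phi_k(y)-\sqrt{y'}\,\phi_k(y')\big).\tag3$$

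Call group $k$ *good* if $E_k\le B_k$ and $V_k(n)\ge f_k(C_k)$ for all $n\ge C_k$. Otherwise call it *bad*.

**Lemma 7.**

(i) Each group is good with probability $1-o(1)$, uniformly in $k$. The index of a good group is always at least $\mu_k^+$.

(ii) From the completion of epoch $0$ onwards, every alive good group satisfies
$$h-3\theta w_k/y_k\le\phi_k(y_k)\le h.\tag4$$

(iii) Suppose all pulls of a group, good or bad, are made at level at least $-b$, where $b\ge0$. Then its exploring pulls cost at most $\sqrt{w_ky_k}+by_k+2e_k+2\theta w_k$. If it has $q$ trial pulls, they cost at most $(b+4\gamma)q/T+2\theta w_k$.

(iv) The variable $z=(\mu^*-\inf_nV_{k^*}(n))_+/\sigma$ satisfies $\mathbb Ez\le\gamma+o(1)$.

*Proof.* (i) Markov's inequality gives $\Pr[E_k>B_k]=O(\theta)$.

Since $\sqrt{\bar L_k/(2C_k)}\le\gamma\sigma$, we have $f_k(C_k)\le\mu_k^++\gamma\sigma$. By Hoeffding's inequality and a union bound, the champion has mean at least $\mu_k^+-2\gamma\sigma$, except with probability $2e^{-\bar L_k/4}$. By (1), the ratio $(Z_k(q)+B_k)/q$ never falls $\gamma\sigma$ below that mean, except with probability $e^{-8B_k\gamma\sigma}\le e^{-4\gamma\theta\lambda}$. So the group is good with probability $1-o(1)$.

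Since $f_k$ is nonincreasing, a good group has $U_k(n)\ge f_k(\min\{n,C_k\})\ge\mu_k^+$ for all $n\ge1$.

(ii) The last inequality gives the upper bound in (4).

When epoch $0$ is completed, every group has been pulled, and some group has at least $t_0T/K$ exploring pulls. Hence the largest index $u$ is at most $2$ from then on, for large $T$. Suppose group $k$ has $n$ exploring pulls. The last was made at index at least $u$, so
$$G_k(n)+B_k\ge(n-1)u\ge nu-B_k.\tag5$$
For a good group this gives $nf_k(n)\ge nu-3B_k$, which is the lower bound in (4).

(iii) Inequality (5) holds with $u=\mu^*-b\sigma$. Thus $y_k\phi_k(y_k)\ge-by_k-e_k-2\theta w_k$, and (3) gives the first claim. Likewise $Z_k(q)+B_k\ge(q-1)(u-4\gamma\sigma)$ for $q\ge1$, which gives the second.

(iv) The expected gap of the champion of group $k^*$ is at most $\sqrt{L_{k^*}/(2C_{k^*})}\le\gamma\sigma$. Apply (1) to the best arm during the exploring pulls and to the champion during the trial pulls. Integrating the tails gives $\mathbb Ez\le\gamma+2/(8B_{k^*}\sigma)=\gamma+o(1)$. ∎

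#### 3.2.2 One epoch

Let $i^*$ be the epoch of the last iteration of the loop. This epoch ends when the loop stops. Every earlier epoch ends just after its last exploring pull, before any further group is discarded. Let $h_i$ be the level at the end of epoch $i$. For $i\ge1$, let $\Delta_i\le\Delta$ be the advance of the clock in epoch $i$, and put
$$d_i=h_{i-1}-h_i\ge0,\qquad p_i=p(t_{i-1}),\qquad x_i=t_0+\sum_{l=1}^i\frac{\Delta}{p_l},\qquad\bar d_i=\frac{\Delta}{2p_ix_{i-1}^{3/2}},$$
with $x_0=t_0$. Since $-s'=1/(2px^{3/2})$, we have
$$x_i=x(t_i)+O(\Delta),\qquad\bar d_i=-\Delta s'(t_i)+O(\Delta^2).\tag6$$

**Lemma 8.** There is an event $\mathcal E$ of probability $1-o(1)$ on which the following hold.

(i) Group $k^*$ is good, and $\sum_ke_k=o(1)$. The bad groups have total weight $\sum w_k=o(1)$ and total count $o(1)$.

(ii) For $1\le i\le i^*$, the groups alive in epoch $i$ have total weight $p_i+o(1)$. Their total count at the start of that epoch is $p_ix_{i-1}+o(1)$.

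*Proof.* Part (i) follows from Lemma 7(i), Markov's inequality and $y_k\le C_k/T$.

The alive weight has mean $p_i$ and variance at most $\max_kw_k=o(1)$. Let $X_i$ be the alive count at the start of epoch $i$, so that $X_1=t_0$. Given the run up to the completion of epoch $i$, the alive groups survive independently with probability $p_{i+1}/p_i$. So $X_{i+1}$ has conditional mean $(X_i+\Delta)p_{i+1}/p_i$. Its conditional variance is at most $\sum_ky_k^2\le\max_kC_k/T=o(1)$. Chebyshev's inequality and induction over the $I$ epochs give (ii). ∎

**Lemma 9.** Suppose that $\mathcal E$ holds and $i^*\ge1$. Then $0\le h_0\le t_0^{-1/2}+o(1)$. The ideal cost of the good groups at the end of epoch $0$ is at most $\sqrt{t_0}-t_0h_0+o(1)$. For $1\le i\le i^*$,
$$d_i\le\bar d_i+o(1),\tag7$$
and the ideal cost of the good groups grows during epoch $i$ by at most
$$-\Delta_ih_i+2p_ix_id_i+o(1).\tag8$$

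*Proof.* Group $k^*$ is good and alive throughout epoch $0$, so $h_0\ge0$. At the end of that epoch, (2)–(4) give for every good group
$$y_kh_0\le\sqrt{w_ky_k}+3\theta w_k,\qquad c_k(y_k)\le\sqrt{w_ky_k}-y_kh_0+3\theta w_k.$$
The good counts add up to $t_0-o(1)$. Summing and applying Cauchy–Schwarz proves the claims about epoch $0$.

Now take a good group alive in epoch $i$, whose count moves from $y_k$ to $y_k'$. By (4) and (2),
$$d_i-\frac{3\theta w_k}{y_k}\le\phi_k(y_k)-\phi_k(y_k')\le\frac{\sqrt{w_k}\,(y_k'-y_k)}{2y_k^{3/2}}.$$
Thus $2y_k^{3/2}w_k^{-1/2}d_i\le y_k'-y_k+6\theta\sqrt{w_ky_k}$. Summed over these groups, the right side is at most $\Delta+6\theta$. By Hölder's inequality and Lemma 8,
$$\sum y_k^{3/2}w_k^{-1/2}\ge\Big(\sum y_k\Big)^{3/2}\Big(\sum w_k\Big)^{-1/2}=p_ix_{i-1}^{3/2}+o(1).$$
This proves (7). In particular, every $h_i$ is $O(1)$.

For the same groups, (3) and (4) give
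$$c_k(y_k')-c_k(y_k)\le(\sqrt{y_k}+\sqrt{y_k'})\big(\sqrt{y_k}\,h_{i-1}-\sqrt{y_k'}\,h_i\big)+6\theta w_k\le-(y_k'-y_k)h_i+2y_k'd_i+6\theta w_k.$$
Since $\sum(y_k'-y_k)=\Delta_i-o(1)$ and $\sum y_k'\le p_ix_i+o(1)$, we obtain (8). ∎

By (6) and (7), the level falls after epoch $0$ by at most $s(t_0)+O(\Delta)+o(1)<H$. So on $\mathcal E$ the safeguard is not triggered, and all pulls are made at level at least $-H$. By Lemma 7(iii), the exploring pulls of the bad groups then cost $o(1)$.

#### 3.2.3 The deadline of the best group

The time at which the level turns negative may depend on $D_{k^*}$. The next lemma replaces it by a time that does not.

**Lemma 10.** There is a random $j\in\{0,\dots,I\}$, independent of $D_{k^*}$, such that the following hold when $k^*$ is good.

(i) $h_i\ge0$ for all $i\le\min\{j,i^*\}$.

(ii) If $h_{i^*}\ge0$, the clock never exceeds $t_j+2\Delta$.

(iii) If $h_{i^*}<0$, then $D_{k^*}\le t_j+2\Delta$.

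*Proof.* List the pairs $(k,n)$ with $0\le n<C_k$ and $U_k(n)\ge\mu^*$, in decreasing order of $U_k(n)$. Break ties by $k$ and then by $n$. The list depends only on the gains.

Scan the list with a clock $c$ that starts at $0$. An entry of group $k$ updates the clock by
$$c\mapsto c+T^{-1}\mathbf 1[c<D_k].$$
Let $\tau'$ be the final clock. Let $\tau$ be the final clock when the entries of group $k^*$ are deleted. Then $\tau$ is independent of $D_{k^*}$. On $T^{-1}\mathbb Z$, each update preserves order and does not increase distances. Hence
$$\tau\le\tau'\le\tau+C_{k^*}/T\le\tau+\Delta.$$

Trial pulls do not move the clock, so the exploring pulls of the algorithm follow this scan. While the clock is below $\tau'$, some alive group still has an entry in the list, and the level is nonnegative. Any exploring pull after that is made at a negative level.

Suppose $k^*$ is good and $D_{k^*}>\tau'$. Then the level is still nonnegative when the clock equals $\tau'$. So the clock never passes $\tau'$, and the level never becomes negative.

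Let $j$ be the largest $i\le I$ with $t_i<\tau$, or $0$ if there is none. Part (i) follows, since $h_0\ge0$. If $j<I$, then $\tau'\le t_j+2\Delta$, which gives (ii) and (iii). If $j=I$, then (ii) is trivial and (iii) is vacuous by (i). ∎

#### 3.2.4 The regret of Algorithm 1

*Proof of Theorem 5.* We claim that on $\mathcal E$ the total cost is at most
$$s(t_j)\Big(t_j+(1-t_j)\mathbf 1[D_{k^*}\le t_j+2\Delta]\Big)+4\gamma+O(\Delta)+o(1).\tag9$$
We use the identity $(ts)'=(2px-t)(-s')$. Its right side is nonnegative because $p\ge\frac12$ and $x(t)\ge t$.

If $i^*=0$, Lemma 7(iii) with $b=0$ bounds the cost by $\sqrt{t_0}+4\gamma+o(1)$. Since $\sqrt{t_0}=t_0s(t_0)\le t_js(t_j)$, the claim holds. Assume now that $i^*\ge1$. Up to $o(1)$, it suffices to count the ideal cost of the good groups and the cost of the trial pulls.

*Epochs up to $J=\min\{j,i^*\}$.* Only the last of these can be incomplete, and treating it as complete changes (8) by $O(\Delta)$. Summation by parts gives
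$$t_0h_0+\sum_{i=1}^J\Delta h_i=t_Jh_J+\sum_{i=1}^Jt_{i-1}d_i,$$
and $h_J\ge0$. Up to $O(\Delta)+o(1)$, Lemma 9 therefore bounds the ideal cost of these epochs by
$$\sqrt{t_0}+\sum_{i=1}^J(2p_ix_i-t_{i-1})d_i.$$
The coefficients are nonnegative, so we may apply (7) and extend the sum to $j$. By (6), up to the same errors, the result is at most
$$\sqrt{t_0}+\int_{t_0}^{t_j}(2px-t)(-s')\,dt=t_js(t_j).$$

*Later epochs.* For $j<i\le i^*$, (6), (7) and $h_j\ge0$ give
$$-h_i\le s(t_j)-s(t_i)+O(\Delta)+o(1),\qquad2p_ix_id_i\le\Delta s(t_i)+O(\Delta^2)+o(1).$$
By (8), a complete epoch adds at most $\Delta s(t_j)+O(\Delta^2)+o(1)$. An incomplete one adds $O(\Delta)+o(1)$.

*Adding the trial pulls.* If $h_{i^*}\ge0$, the later epochs add $O(\Delta)+o(1)$ by Lemma 10(ii). The trial pulls cost at most $4\gamma+o(1)$ by Lemma 7(iii).

If $h_{i^*}<0$, then $i^*>j$. The later exploring pulls and all trial pulls together number at most $(1-t_j)T$. Every pull is made at level at least $-s(t_j)-O(\Delta)-o(1)$. So these pulls add at most $(1-t_j)s(t_j)+4\gamma+O(\Delta)+o(1)$. With Lemma 10(iii), this proves (9).

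Given $j$, the indicator in (9) has mean at most $1-p(t_j)+O(\Delta)$. Thus the expectation of (9) is at most $\kappa(p)+4\gamma+O(\Delta)+o(1)$.

*Outside $\mathcal E$.* The level is at least $-z$ during epoch $0$. The safeguard then ensures that every pull of the loop is made at level at least $-z-H$. By Lemma 7(iii), the loop costs at most $O(1)+z+2\sum_ke_k$. By Lemma 7(iv), the complement of $\mathcal E$ contributes at most $\gamma+o(1)$ to the expected cost.

Finally, the safeguard is triggered with probability $o(1)$. Conditionally on this, Algorithm 2 has regret $O(\sigma T)$ by Section 3.3. Since $\sigma T=(1+o(1))\sqrt{TS/2}$, the theorem follows. ∎

*Proof of the upper bound in Theorem 1.* Define $p^\star$ parametrically by
$$t=1-(1-v)\sqrt{1+2v},\qquad p^\star(t)=\frac1{\sqrt{1+2v}},\qquad v\in[0,1].$$
Since $dt/dv=3v/\sqrt{1+2v}$, we have
$$\int_0^t\frac{du}{p^\star(u)}=\frac32v^2,\qquad1-(1-t)p^\star(t)=v.$$
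Take $p=\min\{1,(1+\gamma)p^\star\}$. This function is Lipschitz, is at least $1/\sqrt3$, and equals $1$ near $0$. From $p^\star\le p\le(1+\gamma)p^\star$ we get $\kappa(p)\le\sqrt{2(1+\gamma)/3}$. Apply Theorem 5, then let $I\to\infty$, and then let $\gamma\to0$. ∎

### 3.3 Adaptive Adversaries

We use the following result [ABL14]. For $K$-armed bandits with adaptively chosen losses in $[0,1]$, mirror descent with the $\frac12$-Tsallis entropy has pseudo-regret at most $\sqrt{8KT}$. Its sampling distribution $Y^{(t)}$ is positive and determined by the earlier rounds.

> **Algorithm 2.** Put $\eta_k=L_k\sqrt{8/(TS)}$, and let $X_k$ be uniform on group $k$. In round $t$:
> 1. Draw $k_t\sim Y^{(t)}$ and $j_t\sim X_{k_t}$.
> 2. Give the $K$-armed algorithm the loss $\tilde\ell^{(t)}(k_t)$, where
> $$\tilde\ell^{(t)}(k)=-\frac{Y^{(t)}(k)}{\eta_k}\ln\sum_jX_k(j)\,e^{-\eta_k\ell^{(t)}(k,j)/Y^{(t)}(k)}\in[0,1].$$
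> 3. For $k=k_t$, multiply $X_k(j)$ by $e^{-\eta_k\ell^{(t)}(k,j)/Y^{(t)}(k)}$ and renormalize.

For a singleton group, $\tilde\ell^{(t)}(k)$ is the loss of its arm and $L_k/\eta_k$ is read as $0$.

*Proof of the upper bound in Theorem 3.* Hoeffding's lemma gives
$$\sum_jX_k(j)\ell^{(t)}(k,j)\le\tilde\ell^{(t)}(k)+\frac{\eta_k}{8Y^{(t)}(k)}.$$
So for every $k$, the player's expected loss is at most $\mathbb E\sum_t\tilde\ell^{(t)}(k)+\sqrt{8KT}+\frac T8\sum_{k'}\eta_{k'}$. The normalizing factors of $X_k$ telescope, so for every $j$,
$$\sum_t\frac{\mathbf 1[k_t=k]}{Y^{(t)}(k)}\Big(\tilde\ell^{(t)}(k)-\ell^{(t)}(k,j)\Big)\le\frac{L_k}{\eta_k}.$$
Taking expectations removes the importance weights. Both $L_k/\eta_k$ and $\frac T8\sum_{k'}\eta_{k'}$ are at most $\sqrt{TS/8}$. ∎

### 3.4 An Algorithm for $\mathbf m$-BAI

*Proof of the upper bound in Theorem 4.* Fix $0<\beta<\delta/3$. With probability $\delta-3\beta$, name an arbitrary arm without pulling. Otherwise pull each group $k$
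$$\left\lceil\frac{\big(\sqrt{L_k}+2\sqrt{\ln(1/\beta)}\big)^2}{2(1-\beta)^2\varepsilon^2}\right\rceil$$
times. By Hoeffding's inequality, the leader of group $k^*$ is within $(1-\beta)\varepsilon$ of optimal with probability at least $1-2\beta$.

Run median elimination [EMM02] on the $K$ leaders. Using $O_\beta(K/\varepsilon^2)$ pulls, it finds one within $\beta\varepsilon/2$ of the best leader with probability at least $1-\beta$. The total error probability is at most $\delta$. The expected number of pulls is at most
$$(1-\delta+3\beta)\,\frac{S+O_\beta(\sqrt{KS}+K)}{2(1-\beta)^2\varepsilon^2}.$$
Use (A), and then let $\beta\to0$. ∎

## 4 Lower Bounds for $\mathbf m$-BAI

### 4.1 The Threshold for Detecting a Planted Arm

Fix an algorithm and a group $k$. Let $\mathcal F_t$ be generated by the algorithm's random seed and the actions and observations of the first $t$ rounds. Let $\varepsilon_t\in[0,\bar\varepsilon]$ be a function of the actions and observations before round $t$.

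Under $\mathbf P_0$, all losses are independent fair coins. Under $\mathbf P_i$, arm $(k,i)$ instead has loss $\mathrm{Ber}(\frac12-\varepsilon_t)$ in round $t$. Put
$$Q_t=2\sum_{r\le t}\varepsilon_r^2\,\mathbf 1[k_r=k].$$

**Lemma 11.** Let $\beta\in(0,\frac18)$, and let $\bar\varepsilon$ be small enough in terms of $\beta$. Let $F\in\mathcal F_t$ be an event on which $Q_t\le(1-4\beta)L_k$, and let $\hat a$ be an $\mathcal F_t$-measurable arm. Then
$$\frac1{m_k}\sum_{i=1}^{m_k}\mathbf P_i\big[F,\ \hat a\ne(k,i)\big]\ge\mathbf P_0[F]-5m_k^{-\beta^2}.$$

*Proof.* Write $m=m_k$ and $b=m^{1-\beta}$. Under $\mathbf P_0$, the likelihood ratio of $\mathbf P_i$ is a martingale. When group $k$ is pulled in round $r$, it is multiplied by $1\pm2\varepsilon_r$, with independent fair signs for different $i$.

Stop this martingale when it first exceeds $b$. Let $\Lambda_i\le2b$ be its value at time $t$, and let $H_i$ be the event that it has stopped by then. The stopped martingales have orthogonal increments. So their average $\bar\Lambda$ has mean $1$ and variance at most $2b/m$. Hence
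$$\frac1m\sum_i\mathbb E_0\big[\Lambda_i\mathbf 1[F,\ \hat a\ne(k,i)]\big]\ge\mathbb E_0[\bar\Lambda\mathbf 1_F]-\frac{2b}m\ge\mathbf P_0[F]-\sqrt{\frac{2b}m}-\frac{2b}m.$$

Outside $H_i$, the variable $\Lambda_i$ is the true likelihood ratio. It remains to bound the contribution of $H_i$. Put $c=\beta(1+2\beta)$. For small $\varepsilon$,
$$\tfrac12\big((1+2\varepsilon)^{1+\beta}+(1-2\varepsilon)^{1+\beta}\big)=1+2\beta(1+\beta)\varepsilon^2+O(\varepsilon^4)\le e^{2c\varepsilon^2}.$$
Iterating this bound gives $\mathbb E_0[\Lambda_i^{1+\beta}e^{-cQ_t}]\le1$. Therefore
$$\mathbb E_0[\Lambda_i\mathbf 1_{F\cap H_i}]\le b^{-\beta}m^{c(1-4\beta)}\le m^{-\beta^2}.$$
The three errors add up to at most $5m^{-\beta^2}$. ∎

From now on put $\pi_k=L_k/S$, and ignore groups with $\pi_k=0$. Under (A),
$$\sum_k\pi_km_k^{-\beta^2}\le\frac K{\beta^2S}=o(1).\tag{10}$$

### 4.2 The Lower Bound for $\mathbf m$-BAI

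*Proof of the lower bound in Theorem 4.* We may assume that the algorithm stops almost surely under $\mathbf P_0$. Take $\varepsilon_t=\varepsilon$, and let $\hat a$ be the output. Let $F$ be the event that the algorithm stops by round $t$ with at most $(1-4\beta)L_k/(2\varepsilon^2)$ pulls in group $k$.

Under $\mathbf P_i$, only $(k,i)$ is a correct answer. So Lemma 11 gives $\mathbf P_0[F]\le\delta+5m_k^{-\beta^2}$. Letting $t\to\infty$, the expected number of pulls of group $k$ under $\mathbf P_0$ is at least
$$\big(1-\delta-5m_k^{-\beta^2}\big)(1-4\beta)\frac{L_k}{2\varepsilon^2}.$$
Sum over $k$, use (10), and let $\beta\to0$. ∎

## 5 Regret Lower Bounds

Assume (A), and put $\sigma_0=\sqrt{S/(2T)}$, so that $\sigma_0T=\sqrt{TS/2}$. Choose a group $k$ with probability $\pi_k$ and plant a uniformly random arm $i$ in it. The advantages $\varepsilon_t$ may depend on $k$ and will be $O(\sigma_0)$.

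The regret against the planted arm is $\mathbb E_i\sum_t\varepsilon_t\mathbf 1[A_t\ne(k,i)]$. Apply Lemma 11 with $\hat a=A_t$ to the events $\{\varepsilon_t>x,\ Q_{t-1}\le(1-4\beta)L_k\}$, and integrate over $x$. By (10), the average regret is at least
$$\sum_k\pi_k\,\mathbb E_0\sum_t\varepsilon_t\,\mathbf 1\big[Q_{t-1}\le(1-4\beta)L_k\big]-o(\sqrt{TS}).\tag{11}$$

### 5.1 I.i.d. and Oblivious Losses

**Lemma 12.** Let $g:[0,1]\to[0,\infty)$ be bounded and piecewise continuous. For every algorithm there are a planted arm and a number $a\ge0$ such that the advantages $\varepsilon_t=a\sigma_0g(t/T)$ force regret at least
$$\left(\frac32\int_0^1g(u)\Big(1-\int_0^ug^2\Big)du-o(1)\right)\sqrt{TS/2}.$$

*Proof.* Draw $v\in(0,1)$ with density $3v^2$. Put $a=\sqrt{1-4\beta}/v$ if $v\ge\beta$, and $a=0$ otherwise. Let
$$\nu_k(t)=\frac1T\sum_{r<t}g(r/T)^2\,\mathbf 1[k_r=k].$$
Then $Q_{t-1}=Sa^2\nu_k(t)$. For $v\ge\beta$, the indicator in (11) equals $1$ exactly when $v^2\ge\nu_k(t)/\pi_k$.

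Under $\mathbf P_0$, the run does not depend on $v$ or on the chosen group. For every $y\ge0$,
$$\int_\beta^1\frac1v\,\mathbf 1[v^2\ge y]\,3v^2\,dv\ge\frac32(1-\beta^2-y).$$
So, averaged over $v$, round $t$ contributes to (11) at least
$$\frac32\sqrt{1-4\beta}\;\sigma_0\,g(t/T)\Big(1-\beta^2-\sum_k\mathbb E_0\nu_k(t)\Big).$$
Finally, $\sum_k\nu_k(t)\le\frac1T\sum_{r<t}g(r/T)^2$. Sum over $t$, pass to the limit, and let $\beta\to0$. ∎

*Proof of the lower bound in Theorem 1.* Take $g\equiv\sqrt{2/3}$, so the losses are i.i.d. The constant in Lemma 12 is $\frac32\sqrt{2/3}\,(1-\frac13)=\sqrt{2/3}$. This gives $(1-o(1))\sqrt{TS/3}$. ∎

*Proof of Theorem 2.* Fix a small $\eta>0$. Take $g(u)=3^{-1/2}(1-u)^{-1/3}$ for $u\le1-\eta$, and $g=0$ afterwards. On $[0,1-\eta]$ we have $1-\int_0^ug^2=(1-u)^{1/3}$. So the constant in Lemma 12 is $(1-\eta)\sqrt3/2$.

The losses are drawn independently of the player, so some fixed sequence forces the same regret. Letting $\eta\to0$ gives $(1-o(1))\sqrt{3TS/8}$. The separation follows from Theorem 1, since $\sqrt{9/8}>1.06$. ∎

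*Remark.* Condition (B) cannot be dropped from Theorem 1. For $K=1$, the constant advantage $\sqrt{(1-4\beta)L_1/(2T)}$ makes every indicator in (11) equal to $1$. With Theorem 3, all three minimax regrets are then $(1+o(1))\sqrt{TS/2}$.

### 5.2 Adaptive Losses

*Proof of the lower bound in Theorem 3.* Let $q_t(k)$ be the probability that the algorithm pulls group $k$ in round $t$, given its earlier actions and observations. When the planted arm is in group $k$, use
$$\varepsilon_t=\sigma_0\sqrt{\frac{1-5\beta}{q_t(k)/\pi_k+\beta}}.$$
The increments of $Q_t$ are at most $S/(\beta T)$. Given the earlier actions and observations, each has mean at most $(1-5\beta)L_k/T$. By Chebyshev's inequality for martingales, $Q_T\le(1-4\beta)L_k$ with $\mathbf P_0$-probability tending to $1$ as $T\to\infty$. So the indicators in (11) can be dropped.

By Jensen's inequality,
$$\sum_k\pi_k\big(q_t(k)/\pi_k+\beta\big)^{-1/2}\ge(1+\beta)^{-1/2}.$$
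The regret is therefore at least $\big(\sqrt{(1-5\beta)/(1+\beta)}-o(1)\big)\sqrt{TS/2}$. Let $\beta\to0$. ∎

## A Proof of Lemma 6

The statement is invariant under adding a constant to all gains, so assume $\mu^+=0$. Let $\xi$ be a centered Gaussian vector with the covariance of one gain vector. Its coordinates have variance at most $\frac14$, so $\mathbb E\max_i\xi_i\le\sqrt{\bar L/2}$. Define
$$M(r)=\mathbb E\max_i(r\mu_i+\xi_i),\qquad f(n)=\frac{M(\sqrt n)}{\sqrt n},\qquad\rho(n)=\int_0^nM'(\sqrt y)\,dy,$$
where $M'$ is the right derivative. On $[0,\infty)$ the function $M$ is convex, with $0\le M\le\sqrt{\bar L/2}$ and $-1\le M'\le0$.

**Part (a).** With $u=n^{-1/2}$, we have $f(n)=\mathbb E\max_i(\mu_i+u\xi_i)$. This is convex in $u$, nonnegative, and zero at $u=0$. So it is nondecreasing for $u\ge0$. Its slope is at most $\mathbb E\max_i\xi_i$.

**Part (b).** Put $r=\sqrt n$ and $r'=\sqrt{n'}$. Since $M'$ is nondecreasing, Chebyshev's integral inequality gives
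$$\rho(n')-\rho(n)=\int_r^{r'}2u\,M'(u)\,du\ge(r+r')\big(M(r')-M(r)\big).$$
This is the second claim, and the case $r=0$ gives the first. In particular $\rho(n)\ge-\sqrt{\bar Ln/2}$.

**Part (c).** Let $\zeta_n$ be the centered sum of the first $n$ gain vectors, divided by $\sqrt n$. We first show that there is $n_0=n_0(m)$ such that, for all $n\ge n_0$ and $v\in\mathbb R^m$,
$$\mathbb E\Big|\max_i(v_i+\zeta_{n,i})-\mathbb E\max_i(v_i+\xi_i)\Big|\le1.\tag{12}$$

Changing one sample moves the first maximum by at most $n^{-1/2}$. So its variance is at most $\frac14$, by the Efron–Stein inequality. To compare the means, replace the maximum by $\alpha^{-1}\ln\sum_ie^{\alpha(v_i+x_i)}$. This changes it by at most $(\ln m)/\alpha$, and the new function has third derivatives $O(\alpha^2)$. Now replace the samples by Gaussians one at a time. The first two moments agree, so Taylor's formula bounds the total change in the mean by $O_m(\alpha^2/\sqrt n)$. Taking $\alpha$ and then $n_0$ large proves (12), uniformly in $v$ and in the law of the gains.

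*The leader's total gain.* Put $F(n)=nf(n)=rM(r)$, where $r=\sqrt n$. By convexity, $0\ge rM'(r)\ge M(r)-M(0)$. Hence $|dF/dr|\le\sqrt{\bar L/2}$.

Split $[0,C]$ into $J=\lceil\bar L^{1/3}\rceil$ nearly equal blocks with integer endpoints. For large $C$, (12) gives $\mathbb E|G(n)-F(n)|\le\sqrt C$ at each endpoint. Let $\omega$ be the largest absolute centered partial sum of any arm within any block, measured from the start of that block. Hoeffding's maximal inequality gives
$$\mathbb E\omega=O\Big(\sqrt{(C/J)\ln(2mJ)}\Big)=O(\bar L^{1/3}\sqrt C).$$
All means are nonpositive. So for $n$ in a block $[a,b]$,
$$G(b)-2\omega\le G(n)\le G(a)+\omega.$$
On this block, $F$ varies by at most $\sqrt{\bar L(b-a)/2}$. Adding the errors at the $J$ endpoints, we obtain
$$\mathbb E\max_{n\le C}|G(n)-F(n)|=O(\bar L^{1/3}\sqrt C).$$

*The leader's mean.* Put $\beta=\frac12\bar L^{-1/4}$, $r=\sqrt n$ and $r^-=(1-\beta)r$. The leader $a_n$ maximizes $r\mu_i+\zeta_{n,i}$, so
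$$\beta r\,\mu_{a_n}\ge\max_i(r\mu_i+\zeta_{n,i})-\max_i(r^-\mu_i+\zeta_{n,i}).$$
By (12) and convexity, for $n\ge n_0$,
$$\mu_{a_n}\ge M'(r^-)-\frac{\chi_n}{\beta\sqrt n},\qquad\text{where }\chi_n\ge0\text{ and }\mathbb E\chi_n\le2.$$
Since $M'$ is nondecreasing and nonpositive, for $n\le C$ we have
$$\sum_{l=1}^{n-1}M'\big((1-\beta)\sqrt l\big)\ge\frac{\rho\big((1-\beta)^2n\big)}{(1-\beta)^2}\ge\frac{\rho(n)}{(1-\beta)^2}\ge\rho(n)-O\big(\beta\sqrt{\bar LC}\big).$$
Therefore, simultaneously for all $n\le C$,
$$\rho(n)-\sum_{l=0}^{n-1}\mu_{a_l}\le n_0+O\big(\beta\sqrt{\bar LC}\big)+\sum_{l=n_0}^{C}\frac{\chi_l}{\beta\sqrt l}.$$
For large $C$, the right side has mean $O(\bar L^{1/4}\sqrt C)$. Let $E$ be the sum of this right side and $\max_{n\le C}|G(n)-F(n)|$. ∎
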